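# Long run learning can require p-hacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether p-hacking can be necessary for a research field to learn the truth. In the model of Wang (2024), researchers are paid for information, p-hacking adds a constant $\varepsilon$ to every success probability, and readers ignore it. We show that honest science in this model can end in a stalemate, where the chosen projects become uninformative, and that p-hacking pushes beliefs away from the stalemate. Under regularity conditions, we determine exactly the intensities at which learning is complete almost surely. They form an interval that need not contain $0$. In one explicit example the interval is $[2/15,\ 0.1913\ldots]$. In other fields, learning is complete almost surely if and only if $\varepsilon\neq0$. The same lower threshold decides whether any meta-analysis of the whole literature can identify the true theory.

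## 1 Introduction

P-hacking is usually judged against honest science, which is assumed to find the truth in the end. Nissen et al. (2016) show that p-hacking helps false claims become accepted facts. Wang (2024) lets researchers choose their projects and shows that, when the reward for information grows fast, any p-hacking prevents complete learning. Wang also remarks that p-hacking might occasionally do good, but treats the honest version of the model as one that always learns. We ask the reverse question: can a field fail to learn because it p-hacks *too little*?

We keep Wang's model. One of two theories is true. Each researcher picks the likelihood ratio that her project will deliver if it succeeds, and a success is paid according to how far it moves the public belief. P-hacking raises the success probability by $\varepsilon$. We work in the case that Wang regards as safe, where rewards are moderate enough that nobody chooses an extreme project.

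The answer is yes. We find that learning is complete almost surely exactly on a window of intensities, possibly empty, and we give both endpoints in closed form (Theorem 3.4). Below the lower endpoint the field can stall. Above the upper endpoint it can become certain of the false theory. The window can lie strictly between zero and the largest feasible intensity (Proposition 4.1). It can also consist of every feasible intensity except zero (Theorem 4.4).

The lower endpoint matters to an outside analyst too. Even one who knows $\varepsilon$ can identify the true theory from the infinite record only if the field p-hacks enough (Theorem 3.5).

The intuition is as follows. A moderately rewarded researcher wants a project that is likely to succeed, so she picks one that supports the leading theory. At the belief where the lead changes hands, she picks a project that supports neither, and honest science can converge to this belief. On both sides of it, a success moves the belief away. So the p-hacking of the two camps does not cancel out: both push the field away from the stalemate. If the push is too strong, it also protects a false leader. The window is non-empty when the stalemate gives way first and a false leader can be overturned.

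The primary contribution is this reversal. Bohren and Hauser (2021) give conditions under which correct learning survives small mis-specification, and Frick, Iijima and Ishii (2023) show that arbitrarily small mis-specification can destroy it. Here arbitrarily small mis-specification can create it. Other benefits of bias are known. Arieli et al. (2023) show that mild condescension improves social learning, through its effect on how agents update and act. Cai, Pernoud and Xu (2026) show that p-hacking can mitigate the effect of selective publication on published estimates. In our setting there is no selective publication, and $\varepsilon$ changes neither the choice made at a given belief nor the updating rule.

The secondary contribution is a global analysis of the stalemate. It is a confounding belief in the sense of McLennan (1984), Smith and Sørensen (2000) and Harrison, Keskin and Zeevi (2012); see Kaji, Kandori and Yamamoto (2026) for recent results on incomplete learning. Wang (2021) removes such beliefs with payoff shocks, whereas ours stays in place and loses its stability. Our local tests use the log-linearization of Smith and Sørensen and the drift criterion of Bohren and Hauser. We turn them into necessary and sufficient conditions that hold from every generic prior and cover both critical intensities. The analysis also shows that Proposition 3.5 of Wang (2024) needs an additional hypothesis.

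Section 2 sets up the model and section 3 solves it. Section 4 studies when the window is non-empty, and section 5 concludes. Longer proofs are in the appendices.

## 2 Model

One of two theories $A,B$ is true. Unless we say otherwise, it is $A$. The public belief puts weight $u_t$ on $A$, and we write $\lambda_t=\log\frac{1-u_t}{u_t}$. Project $l>0$ succeeds with probability $p_A(l)$ under $A$ and $p_B(l)=l\,p_A(l)$ under $B$. We call the pair $(p_A,p_B)$ a *field*.

Each period a researcher arrives with probability $p\in(0,1)$ and solves
$$\max_{l>0}\ P(I)\,[u\,p_A(l)+(1-u)\,p_B(l)].\tag{2.1}$$
Here $P$ is the payoff function, and $I$ is the KL-divergence of the belief after a success from the current belief.

We index projects by $x=\log l$ and put
$$a(x)=p\,p_A(e^x),\qquad b(x)=p\,p_B(e^x),\qquad y(x)=\log\frac{1-b(x)}{1-a(x)}.$$
Let $x^*(\lambda)$ be the chosen project. A period without a success is called a failure. Readers ignore p-hacking, so a success and a failure move the belief to
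$$S(\lambda)=\lambda+x^*(\lambda)\qquad\text{and}\qquad F(\lambda)=\lambda+y(x^*(\lambda)),$$
respectively. The actual probability of a success is $a(x^*)+p\varepsilon$ under $A$ and $b(x^*)+p\varepsilon$ under $B$. The feasible intensities are
$$0\le\varepsilon\le\bar\varepsilon=1-\max_l\max\{p_A(l),p_B(l)\}.$$
Learning is *complete* if $\lambda_t\to-\infty$. The first assumption is Wang's.

**Assumption 2.1.** The functions $P,p_A,p_B$ are continuously differentiable, $P$ is strictly increasing, and $P(0)>0$. The derivative of $p_A$ is positive below a peak $l_A$ and negative above it, and likewise for $p_B$ with peak $l_B$. Both functions vanish as $l\to0$ and as $l\to\infty$.

Wang also requires tails that behave like Hardy's L-functions. We do not need this, although our explicit fields satisfy it. The next assumption selects the case we study.

**Assumption 2.2.** (1) $l_A<1<l_B$. (2) Problem (2.1) has a unique solution at every belief, and $x^*$ is bounded.

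Part (1) says that the safest project under each theory supports that theory. Boundedness of $x^*$ is what Wang calls constrictedness. Wang takes the peaks to be near $1$, and Lemma 4.2 shows that part (2) then holds for a large family of fields and payoffs.

Write $x_A=\log l_A$, $x_B=\log l_B$, $\phi(x)=\log p_A(e^x)$ and $g=\log P$. Put
$$\theta=-\phi'(0),\qquad v=\theta(1-\theta),\qquad\lambda^*=\log\frac{\theta}{1-\theta},\qquad q=p\,p_A(1).$$
Assumption 2.2(1) gives $0<\theta<1$. Two technical assumptions remain.

**Assumption 2.3.** $P$ is $C^2$ on $[0,\infty)$, $\phi$ is $C^3$ away from $0$, and $\phi''(x_A),\phi''(x_B)<0$. The field is of one of two types.

- *Smooth:* $\phi$ is $C^3$ everywhere and $D=-\phi''(0)-v(1+g'(0))>0$. We then put $k=v/D$ and $m=1-kq/(1-q)$.
- *Sharp:* $(\phi'(x)+\theta)/x\to-\infty$ as $x\to0$.

Here $D>0$ is the strict second order condition for project $l=1$ at belief $\lambda^*$. A sharp field has infinite curvature at $l=1$.

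**Assumption 2.4.** The ratios $y(x_A)/x_A$ and $y(x_B)/x_B$ are irrational. In a smooth field, $m\ne0$.

This excludes only countably many values of $p$, because $k$ does not depend on $p$ and $y(x)$ is strictly monotone in $p$ for $x\neq0$. All four assumptions are symmetric in $A$ and $B$. They are in force throughout section 3.

## 3 Model Solution

Let $\sigma(z)=e^z/(1+e^z)$. The information of project $x$ at belief $\lambda$ is
$$I=x\,\sigma(\lambda+x)-\log\frac{1+e^{\lambda+x}}{1+e^\lambda}=\int_0^x z\,\sigma'(\lambda+z)\,dz.$$
If $G(\lambda,x)$ is the logarithm of the objective in (2.1), the first order condition is
$$G_x(\lambda,x)=\phi'(x)+\sigma(\lambda+x)+g'(I)\,x\,\sigma'(\lambda+x)=0.\tag{3.1}$$
We first describe the researchers' choices.

**Lemma 3.1.**

1. $x^*$ is continuous and has the sign of $\lambda-\lambda^*$.
2. As $\lambda\to+\infty$, both $x^*(\lambda)-x_B$ and its derivative are $O(e^{-|\lambda|})$. The same holds for $x^*(\lambda)-x_A$ as $\lambda\to-\infty$.
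3. As $z=\lambda-\lambda^*\to0$, we have $x^*=kz+O(z^2)$ in a smooth field and $x^*=o(z)$ in a sharp field.

The proof is in appendix A. At $\lambda^*$ the chosen project is $l=1$ and the belief never moves. We call $\lambda^*$ the *stalemate*. We say that $A$ *leads* below it and $B$ leads above it.

A success always widens the lead. A failure moves the belief toward the stalemate and possibly past it. We say that $B$ *can be overturned* if $F(\lambda)<\lambda^*$ for some $\lambda>\lambda^*$, and that $A$ can be overturned if $F(\lambda)>\lambda^*$ for some $\lambda<\lambda^*$.

A prior $\lambda_0\neq\lambda^*$ is *generic* if no finite string of outcomes takes it exactly to $\lambda^*$. None of these notions depends on $\varepsilon$. For analytic primitives, all but countably many priors are generic (Lemma D.1).

The effect of p-hacking is easiest to see in the coordinates $w=e^{\lambda-\lambda^*}$ and $d=w-1$. For $\lambda\ne\lambda^*$ put $a=a(x^*)$ and $\kappa=w(e^{x^*}-1)/(w-1)$. Lemma 3.1 gives $\kappa>0$. The updating rule becomes
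$$\frac{d_{t+1}}{d_t}=\begin{cases}1+\kappa&\text{after a success,}\\[2pt]1-\kappa\,\dfrac{a}{1-a}&\text{after a failure,}\end{cases}\qquad\text{so}\qquad E_t\Big[\frac{d_{t+1}}{d_t}\Big]=1+\frac{p\varepsilon\kappa}{1-a}.\tag{3.2}$$
The p-hacking term is positive on both sides of the stalemate. This already gives a first result.

**Proposition 3.2.** Suppose that $\lambda_0<\lambda^*$ and $A$ cannot be overturned. Then $\lambda_t$ converges almost surely to $-\infty$ or to $\lambda^*$. The probability of complete learning is $1-e^{\lambda_0-\lambda^*}$ if $\varepsilon=0$, and is strictly larger for every $\varepsilon>0$.

**Proof.** We have $0<w_t\le1$. By (3.2), $w_t$ is a supermartingale, so it converges. At a finite belief other than $\lambda^*$ both possible steps are non-zero and continuous, so the limit is $0$ or $1$. Complete learning therefore has probability $1-E[w_\infty]$. If $\varepsilon=0$, then $w_t$ is a bounded martingale and $E[w_\infty]=w_0$. If $\varepsilon>0$, then $E[w_\infty]\le E[w_1]<w_0$. ∎

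Proposition 3.5 of Wang (2024) asserts that bounded $x^*$ gives complete learning almost surely for all small $\varepsilon$. The discrepancy comes from Lemma 3.4 there, which applies Jensen's inequality strictly at every $l$, although it is an equality at $l=1$. Wang's appendix B computes the belief $\lambda^*$, but rules out convergence to it by an argument that rests on that lemma. The assertion is correct when the chosen projects also stay away from $1$.

How much p-hacking removes the stalemate altogether? Near $\lambda^*$ in a smooth field, the two multipliers in (3.2) are close to $1+k$ and $m$. The drift of $\log|d_t|$ is therefore close to
$$\chi(\varepsilon)=(q+p\varepsilon)\log(1+k)+(1-q-p\varepsilon)\log|m|.$$
A feasible $\varepsilon$ satisfies $\chi(\varepsilon)\ge0$ exactly when $\varepsilon\ge\varepsilon_-$, where $\varepsilon_-=0$ if $|m|\ge1$, and otherwise
$$\varepsilon_-=\frac1p\max\Big\{0,\ \frac{-\log|m|}{\log(1+k)-\log|m|}-q\Big\}.\tag{3.3}$$
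If $m>0$, Jensen's inequality gives $\chi(0)<0$, and so $\varepsilon_->0$. Define
$$\mathcal E=[\varepsilon_-,\infty)\ \text{ in a smooth field},\qquad\mathcal E=(0,\infty)\ \text{ in a sharp field}.$$

Near $+\infty$, the drift of $\lambda_t$ is close to
$$\mu(\varepsilon)=(a(x_B)+p\varepsilon)\,x_B+(1-a(x_B)-p\varepsilon)\,y(x_B).$$
This is increasing in $\varepsilon$ and negative at $0$. Its root is
$$\varepsilon_+=\frac1p\Big(\frac{-y(x_B)}{x_B-y(x_B)}-a(x_B)\Big)>0.\tag{3.4}$$
When $B$ is the true theory, $\mathcal E$ is unchanged, and we write $\varepsilon_+^B$ for the counterpart of $\varepsilon_+$.

**Lemma 3.3.**

1. $\Pr(\lambda_t\to-\infty)$ tends to $1$ as $\lambda_0\to-\infty$.
2. If $\varepsilon>\varepsilon_+$, then $\Pr(\lambda_t\to+\infty)$ tends to $1$ as $\lambda_0\to+\infty$. Otherwise it is $0$ for every prior.
3. If $\varepsilon\notin\mathcal E$, then $\Pr(\lambda_t\to\lambda^*)$ tends to $1$ as $\lambda_0\to\lambda^*$. Otherwise it is $0$ for every generic prior.

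This lemma is also proved in appendix A. To pass from local to global behavior, appendix B shows that the beliefs reachable from any $\lambda\ne\lambda^*$ are dense on its side of the stalemate. This yields our main theorem. Say that $B$ *can lead* if $\lambda_0>\lambda^*$ or $A$ can be overturned.

**Theorem 3.4.** Let the prior be generic and $\varepsilon\in[0,\bar\varepsilon]$.

1. Beliefs converge to the stalemate with positive probability if and only if $\varepsilon\notin\mathcal E$.
2. Beliefs converge to the false theory with positive probability if and only if $B$ can lead and $\varepsilon>\varepsilon_+$.
3. If $B$ cannot lead, learning is complete almost surely if and only if $\varepsilon\in\mathcal E$. If $B$ can lead, learning is complete almost surely if and only if $B$ can be overturned and
$$\varepsilon\in\mathcal E\cap[0,\varepsilon_+].$$

We call $\mathcal E\cap[0,\varepsilon_+]$ the *window*.

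One might suspect that p-hacking only makes naive readers more confident without adding information. This is not so. A *meta-analysis* is a measurable function from the infinite record of projects and outcomes to $\{A,B\}$. It is *exact* if it names the true theory almost surely under both theories.

**Theorem 3.5.** Let the prior be generic. An exact meta-analysis exists if and only if $\varepsilon\in\mathcal E$. If moreover $\varepsilon\le\min\{\varepsilon_+,\varepsilon_+^B\}$, then the following rule, which does not use $\varepsilon$, is exact:

> If the public belief converges to certainty in a theory, name that theory. Otherwise, name the theory that eventually does not lead.

The proof is in appendix C. The honest literature can contain only a finite amount of information, because its projects approach $l=1$ too quickly. P-hacking keeps researchers at beliefs where they choose informative projects.

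## 4 Non-emptiness of the window

It remains to show that the window can be non-empty while excluding zero. We begin with a linear payoff and a log-normal field.

**Proposition 4.1.** Let
$$P(I)=1+I,\qquad p=\tfrac56,\qquad p_A(l)=\tfrac23\,l^{-1/2}\exp\big(-\tfrac38(\log l)^2\big),$$
so that $\bar\varepsilon=0.2124\ldots$. For all but countably many priors, and whichever theory is true, learning is complete almost surely if and only if
$$\tfrac2{15}\le\varepsilon\le\varepsilon_+=0.1913\ldots$$

Next we let the peaks approach $1$. Consider the fields
$$p_A(e^x)=p_1\exp\big(-\theta x-\psi(x/s)\big),\tag{4.1}$$
where $\theta\in(0,1)$, the width $s$ is small, and $p_1=p_A(1)$ keeps both peak heights below $1$. A *smooth shape* is any $C^3$ function $\psi$ with $\psi(0)=\psi'(0)=0$, $\psi''(0)=1$ and $\inf\psi''>0$. The *sharp shape* is $\psi(x)=x^2/2+|x|^{3/2}$.

Call a payoff function *moderate* if it is $C^2$ and $P'/P$ is bounded. Examples are $1+I$, $e^I$ and $2-e^{-I}$.

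**Lemma 4.2.** Fix a moderate payoff function and a smooth or sharp shape. For all small $s$, the field (4.1) satisfies Assumptions 2.1–2.3 and has the same type as its shape. Moreover $x_A$, $x_B$ and $\sup|x^*|$ are $O(s^2)$.

For smooth shapes, the window and the gain from p-hacking have limits that depend on neither the shape nor the payoff function.

**Theorem 4.3.** Fix a moderate payoff function, a smooth shape, and $\theta,p,p_1\in(0,1)$. Let $s\to0$.

1. The thresholds satisfy
$$\varepsilon_-\sim\tfrac12p_1\theta(1-\theta)s^2,\qquad\frac{\varepsilon_+}{\varepsilon_-}\to\frac1\theta,\qquad\frac{\varepsilon_+^B}{\varepsilon_-}\to\frac1{1-\theta}.$$
2. For small $s$, neither theory can be overturned, and every prior $\lambda_0\ne\lambda^*$ is generic.
3. Let $w_0=e^{\lambda_0-\lambda^*}<1$. If $\varepsilon/\varepsilon_-\to r\in[0,1)$, then the probability of complete learning converges, uniformly in $w_0$, to
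$$\frac{\int_{w_0}^1z^{r(1-\theta)}(1-z)^{-r}\,dz}{\int_0^1z^{r(1-\theta)}(1-z)^{-r}\,dz}.$$
For small $s$ and $\varepsilon\ge\varepsilon_-$, the probability equals $1$.

Thus the stalemate always gives way first in these fields. When $\theta=1/2$, protecting a false leader takes about twice the p-hacking needed to break the stalemate. Between the two thresholds, a true leader is confirmed almost surely. A false leader keeps its lead but is never confirmed, and the rule in Theorem 3.5 exposes it.

For the sharp shape we obtain the mirror image of Wang's negative result.

**Theorem 4.4.** Let $P$ be any moderate payoff function that is real analytic on $(0,\infty)$. There exist an arrival probability $p$ and a field, with $\bar\varepsilon>0$ and peaks as close to $1$ as desired, that have the following property. For all but countably many priors, whichever theory is true, and for every $\varepsilon\in[0,\bar\varepsilon]$,
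$$\text{learning is complete almost surely}\iff\varepsilon\neq0.$$
At $\varepsilon=0$, the probability of complete learning tends to $0$ as $u_0\to1/2$.

The reason is visible in (3.2). On the logarithmic scale, the honest pull toward the stalemate is of order $\kappa^2$, while the push from p-hacking is of order $\varepsilon\kappa$. In a sharp field $\kappa$ vanishes at the stalemate, so the push wins for every $\varepsilon>0$. The construction also takes $p\,p_B(l_B)$ close to $1$, so that a failure can overturn the leader; this makes $\bar\varepsilon$ small. The proofs for this section are in appendix D.

## 5 Conclusion

When researchers choose projects that are likely to succeed, honest science need not reach the truth, and p-hacking can be necessary for learning. We have found exactly which intensities suffice, both for the public belief and for an analyst who reads the entire record.

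Two limits of the analysis suggest extensions. First, we assume a unique optimal project at every belief. If the choice jumps over $l=1$, there is no stalemate for p-hacking to break, so rewards that induce such a jump are an alternative remedy. Second, our results concern the infinite horizon. The distribution of any finite record is continuous in $\varepsilon$, so the gain in Theorem 4.4 arrives late when $\varepsilon$ is tiny. We have not determined which intensity is best under discounting.

## A Local behavior of beliefs

### A.1 Proof of Lemma 3.1

A limit of maximizers is a maximizer. Since $x^*$ is bounded and the maximizer is unique, $x^*$ is continuous.

Let $\lambda\to+\infty$. Uniformly for bounded $x$, the quantities $I$, $I_\lambda$, $1-\sigma(\lambda+x)$, $\sigma'(\lambda+x)$ and $\sigma''(\lambda+x)$ are $O(e^{-\lambda})$. So (3.1) gives $\phi'(x^*)+1\to0$. The only zero of $\phi'+1$ is $x_B$, hence $x^*\to x_B$.

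Near $x_B$ we have $G_{xx}=\phi''(x)+O(e^{-\lambda})$ and $G_{x\lambda}=O(e^{-\lambda})$. Since $\phi''(x_B)<0$, the implicit function theorem gives $dx^*/d\lambda=O(e^{-\lambda})$. Integrating proves part 2 at $+\infty$. The other end is symmetric.

As $x_A<0<x_B$, the function $x^*$ has a zero. At a zero, (3.1) reads $\sigma(\lambda)=\theta$, that is, $\lambda=\lambda^*$. This proves part 1.

For part 3, write $x=x^*(\lambda)$, which tends to $0$ with $z$. Since $I\le x^2/8$, expanding (3.1) gives
$$\phi'(x)+\theta+vz+v(1+g'(0))x=O(x^2+z^2).$$
In a smooth field this says $Dx=vz+O(x^2+z^2)$, so $x=kz+O(z^2)$. In a sharp field it gives $|\phi'(x)+\theta|/|x|\le C(1+|z|/|x|)$. The left side diverges, so $x=o(z)$. ∎

### A.2 Proof of Lemma 3.3

We use a standard test based on Lyapunov functions, and include its proof.

**Lemma A.1.** Let $Y_t$ be a real process determined by the outcomes before period $t$. Suppose that, when $Y_t$ is large, its increment is $\alpha+O(e^{-Y_t})$ with conditional probability $\pi+O(e^{-Y_t})$, and $\beta+O(e^{-Y_t})$ otherwise. Here $0<\pi<1$, $\alpha\ne0$, and the error bounds are uniform. Put $\nu=\pi\alpha+(1-\pi)\beta$.

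1. If $\nu>0$, then $\liminf Y_t/t>0$ with probability tending to $1$ as $Y_0\to\infty$.
2. If $\nu\le0$, then $\Pr(Y_t\to\infty)=0$.

**Proof.** Let $R$ be large, and let $\tau$ be the first time that $Y_t<R$.

Suppose $\nu>0$. Choose $\gamma>0$ and $\rho<1$ with $\pi e^{-\gamma\alpha}+(1-\pi)e^{-\gamma\beta}<\rho$. For large $R$, the process $\rho^{-(t\wedge\tau)}e^{-\gamma Y_{t\wedge\tau}}$ is a non-negative supermartingale. Hence $\Pr(\tau<\infty)\le e^{-\gamma(Y_0-R)}$. The supermartingale is almost surely bounded, so $Y_t$ grows at least linearly on $\{\tau=\infty\}$.

Suppose $\nu\le0$. For $Y_t\ge R$, Taylor's formula gives
$$E_t[\log Y_{t+1}-\log Y_t]\le\frac{\nu}{Y_t}-\frac{\pi\alpha^2}{2Y_t^2}+O(Y_t^{-3})\le0.$$
So if $Y_0\ge R$, then $\log Y_{t\wedge\tau}$ is a non-negative supermartingale and cannot diverge. A path with $Y_t\to\infty$ stays above $R$ from some period on. Applying the argument from each period proves the claim. ∎

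For part 1 of Lemma 3.3, take $Y=-\lambda$. Lemma 3.1(2) supplies the error bounds. The limiting drift of $\lambda$ is negative at $\varepsilon=0$ by Jensen's inequality, which is strict because $x_A\neq0$. It decreases in $\varepsilon$ because $x_A<0<y(x_A)$. So $\nu>0$.

For part 2, take $Y=\lambda$, for which $\nu=\mu(\varepsilon)$.

For part 3 in a smooth field, take $Y=-\log|d|$. By Lemma 3.1(3), $\kappa=k+O(|d|)$ and $a=q+O(|d|)$. Since $m\ne0$, the process $Y$ stays finite while the belief remains near $\lambda^*$, and it is always finite from a generic prior. By (3.2), Lemma A.1 applies with $\alpha=-\log(1+k)$, $\beta=-\log|m|$ and $\nu=-\chi(\varepsilon)$.

In a sharp field, $\kappa\to0$ as $d\to0$. Choose $\eta<1/2$ so that both multipliers in (3.2) lie in $[1/2,2]$ when $0<|d|\le\eta$. Let $\tau$ be the first time that $|d_t|>\eta$.

If $\varepsilon=0$, then $|d_{t\wedge\tau}|$ is a non-negative martingale, so $\Pr(\tau<\infty)\le|d_0|/\eta$. On $\{\tau=\infty\}$ the sign of $d_t$ is constant, so the belief has a finite limit. As in Proposition 3.2, the limit is $\lambda^*$.

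If $\varepsilon>0$, then after shrinking $\eta$ we have, for $0<|d_t|\le\eta$,
$$E_t\log\frac{d_{t+1}}{d_t}=\frac{p\varepsilon\kappa}{1-a}+O(\kappa^2)>0.$$
So $-\log|d_{t\wedge\tau}|$ is a non-negative supermartingale when started in this region. As in Lemma A.1(2), it follows that $\Pr(d_t\to0)=0$ from a generic prior. ∎

## B Proof of Theorem 3.4

Since $x^*$ is bounded and $p<1$, the steps of $\lambda_t$ are bounded, and both outcomes have probability bounded away from zero.

**Lemma B.1.** Let $\lambda\ne\lambda^*$, and let $J$ be a non-empty open interval on the same side of $\lambda^*$. Some finite string of outcomes takes $\lambda$ into $J$.

**Proof.** By symmetry, let $\lambda>\lambda^*$. Write $y_B=y(x_B)<0$.

We first find intervals of a fixed length, arbitrarily far to the right, from which $J$ can be reached. Pick $\xi_0\in J$. On $(\lambda^*,\infty)$ the map $F$ is continuous, lies below the identity, and tends to $+\infty$. So there are $\xi_0<\xi_1<\cdots$ with $F(\xi_{n+1})=\xi_n$. A finite limit would be a fixed point of $F$. Hence $\xi_n\to\infty$ and $\xi_{n+1}-\xi_n\to|y_B|$.

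By Lemma 3.1(2), for $n$ beyond some $n_0$, the map $F$ has Lipschitz constant at most $1+Ce^{-\xi_n}$ on $[\xi_n-1,\xi_n+1]$. The product $\Lambda$ of these bounds is finite. Choose $\eta_0\le1$ such that $F^{n_0}$ maps the $\eta_0$-neighborhood of $\xi_{n_0}$ into $J$, and put $\eta=\eta_0/\Lambda$. Then $F^n$ maps the $\eta$-neighborhood of $\xi_n$ into $J$ for every $n\ge n_0$.

It remains to reach one of these neighborhoods. We have $S^N(\lambda)\to\infty$, because $S$ is continuous and lies above the identity on $(\lambda^*,\infty)$. For large $N$, some $\xi_n$ with $n\ge n_0$ is within $|y_B|$ of $S^N(\lambda)$.

The numbers $x_B$ and $y_B$ have opposite signs and an irrational ratio. So the sums $ix_B+jy_B$ with integers $i,j\ge0$ are dense in $\mathbb R$. Choose finitely many that come within $\eta/2$ of every point of $[-|y_B|,|y_B|]$. For each of these pairs,
$$F^jS^i(z)=z+ix_B+jy_B+o(1)\qquad\text{as }z\to\infty.$$
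For large $N$, one of these strings takes $S^N(\lambda)$ to within $\eta$ of $\xi_n$. ∎

**Lemma B.2.** Almost every path that stays below $\lambda^*$ converges to $-\infty$ or $\lambda^*$. If $B$ can be overturned, almost every path converges to $-\infty$, $\lambda^*$ or $+\infty$.

**Proof.** Let $h(\lambda)$ be the probability of complete learning from $\lambda$. By Lemma 3.3(1), $h\ge1/2$ on an open half-line $(-\infty,-R)$. By Lemma B.1, any $\lambda<\lambda^*$ is taken into this half-line by a finite string. Since $S$ and $F$ are continuous, the same string works on a neighborhood of $\lambda$. So $h$ is bounded away from zero near $\lambda$.

If $B$ can be overturned, the set $\{\lambda>\lambda^*:F(\lambda)<\lambda^*\}$ is open and non-empty. Lemma B.1 then extends this lower bound to a neighborhood of each $\lambda>\lambda^*$.

By Lévy's zero-one law, $h(\lambda_t)\to0$ on almost every path where learning is not complete. Hence almost no path has a finite cluster point below $\lambda^*$. If $B$ can be overturned, almost no path has one above $\lambda^*$ either.

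In both cases of the lemma, all cluster points therefore lie in $\{-\infty,\lambda^*,+\infty\}$. Take neighborhoods of these three points that are more than one step apart. The path eventually stays in their union, and hence in one of them. So it converges. ∎

**Proof of Theorem 3.4.** By Lemma B.1, beliefs arbitrarily close to $\lambda^*$ are reached with positive probability. Part 1 now follows from Lemma 3.3(3).

If $B$ cannot lead, the path stays below $\lambda^*$. If $B$ can lead, Lemma B.1 shows that the half-line $(\lambda^*,\infty)$, and then arbitrarily large beliefs, are reached with positive probability. Part 2 follows from Lemma 3.3(2).

In part 3, the conditions on $\varepsilon$ are necessary by parts 1 and 2. If $B$ can lead but cannot be overturned, then with positive probability the belief enters $(\lambda^*,\infty)$ and never leaves. So that condition is necessary too. Conversely, under the stated conditions Lemma B.2 shows that the belief converges, and parts 1 and 2 exclude the limits $\lambda^*$ and $+\infty$. ∎

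## C Proof of Theorem 3.5

Let $X_t$ be the indicator of a success in period $t$. Let $a_t,b_t$ be the values of $a,b$ at the chosen project, and put $\delta_t=b_t-a_t$ and $V_T=\sum_{t<T}\delta_t^2$.

Suppose $\varepsilon\in\mathcal E$. Under either theory, $\lambda_t$ almost surely does not converge to $\lambda^*$. By Lemma 3.1, $|\delta_t|$ is bounded away from zero when $\lambda_t$ is outside a given neighborhood of $\lambda^*$. So $V_T\to\infty$. Consider
$$\frac1{V_T}\sum_{t<T}\delta_t\,(X_t-a_t-p\varepsilon).$$
Under $A$, the sum is a martingale whose predictable variance is at most $V_T$. Under $B$, it is $V_T$ plus such a martingale. By the strong law for square-integrable martingales, the ratio tends to $0$ under $A$ and to $1$ under $B$. This gives an exact meta-analysis.

Suppose $\varepsilon\notin\mathcal E$. Let $Z_T$ be the true likelihood ratio of $B$ to $A$ for the first $T$ outcomes. Under $A$ it is a non-negative martingale, and its limit $Z_\infty$ is the density of the part of $\Pr_B$ that is absolutely continuous with respect to $\Pr_A$. An exact meta-analysis would make the two laws mutually singular. So it suffices to show that $\Pr_A(Z_\infty>0)>0$.

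- In a sharp field, $\varepsilon=0$ and $Z_T=e^{\lambda_T-\lambda_0}$. The claim follows from Theorem 3.4(1).
- In a smooth field, Lemmas B.1 and A.1(1) show that $|d_t|$ decays geometrically with positive probability. On this event $\sum|\delta_t|<\infty$. Since $|\log Z_{t+1}-\log Z_t|\le C|\delta_t|$, we get $Z_\infty>0$.

Finally, let $\varepsilon\in\mathcal E$ and $\varepsilon\le\min\{\varepsilon_+,\varepsilon_+^B\}$. By symmetry, assume that $A$ is true. If $B$ can be overturned, learning is complete almost surely by Theorem 3.4. Otherwise there are two kinds of path. One that stays below $\lambda^*$ almost surely tends to $-\infty$, by Lemmas B.2 and 3.3(3). One that enters $(\lambda^*,\infty)$ stays there and almost surely does not tend to $+\infty$. The rule names $A$ in every case. ∎

## D Omitted proofs in section 4

**Lemma D.1.** Under Assumptions 2.1–2.3, suppose that $\phi$ is real analytic away from $0$ and $P$ is real analytic on $(0,\infty)$. Then all but countably many priors are generic.

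**Proof.** It suffices to show that every level set of $S$ and of $F$ is countable.

Suppose $S(\lambda)=c$ for uncountably many $\lambda$. Then $x\mapsto G_x(c-x,x)$ has uncountably many zeros. It is analytic on each of the half-lines $x>0$ and $x<0$, so it vanishes on one of them. Letting $x\to0$ gives $\sigma(c)=\theta$, that is, $c=\lambda^*$. But $S(\lambda)=\lambda^*$ only for $\lambda=\lambda^*$, a contradiction.

Suppose $F(\lambda)=c$ for uncountably many $\lambda$. In the same way, $G_x(c-y(x),x)$ vanishes on a half-line. As $|x|\to\infty$ we have $y(x)\to0$. So the belief $c-y(x)$ stays bounded, and so does $I\le\max\{-\log u,-\log(1-u)\}$. Then (3.1) gives
$$\phi'(x)+1=O(xe^{-x})\ \text{ as }x\to+\infty,\qquad\text{or}\qquad\phi'(x)=O(|x|e^{x})\ \text{ as }x\to-\infty.$$
Integrating, $p_B$ or $p_A$ has a positive limit in a tail. This contradicts Assumption 2.1. ∎

**Proof of Proposition 4.1.** The field is symmetric, $p_B(l)=p_A(1/l)$, with $\theta=1/2$ and $x_B=-x_A=2/3$. We have
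$$G_x=-\tfrac34x+\big(\sigma(\lambda+x)-\tfrac12\big)+\frac{x\,\sigma'(\lambda+x)}{1+I}.$$
Since $0<\sigma'\le1/4$, this has the sign of $-x$ for $|x|\ge1$. Since $|\sigma''|<1/10$, on $[-1,1]$ we have $G_{xx}\le-\frac34+\frac14+\frac14+\frac1{10}<0$. So Assumption 2.2 holds.

Next, $D=1/4$, $k=1$, $q=5/9$ and $m=-1/4$. As $m<0$, equation (3.2) shows that both theories can be overturned. Formula (3.3) gives $\varepsilon_-=\frac65\big(\frac23-\frac59\big)=\frac2{15}$. Also
$$a(x_B)=\tfrac59e^{-1/2},\qquad y_B=y(x_B)=\log\frac{9-5e^{1/6}}{9-5e^{-1/2}}=-0.65709\ldots$$
So (3.4) gives $\varepsilon_+=0.1913\ldots$, which is below $\bar\varepsilon=1-\frac23e^{1/6}$.

For Assumption 2.4, note that $9e^{y_B}-5e^{y_B-1/2}-9+5e^{1/6}=0$, and that $1/6$ is strictly the largest exponent. If $y_B$ were rational, this would be a non-trivial algebraic equation for a root of $e$, which is impossible. Theorem 3.4 and Lemma D.1 finish the proof. ∎

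**Proof of Lemma 4.2.** Let $\psi''\ge c_0>0$ away from $0$, and let $g'\le K$. Then $\phi'+\theta$ vanishes at $0$ and decreases at rate at least $c_0/s^2$. This gives Assumption 2.1, the signs $x_A<0<x_B$, the bounds $|x_A|,|x_B|\le s^2/c_0$, and $\phi''(x_A),\phi''(x_B)<0$.

Write $G_x=(\phi'+\theta)+Q$, where $Q=\sigma(\lambda+x)-\theta+g'(I)x\sigma'(\lambda+x)$. We have $|Q|<1+K|x|/4$. So for small $s$, $G_x$ has the sign of $-x$ whenever $|x|\ge2s^2/c_0$.

For $|x|\le1$ we have $I\le1/8$, so $|Q_x|$ is bounded by a constant that depends only on $P$. Hence $G_x$ is strictly decreasing on $[-1,1]$ for small $s$. The maximizer is therefore unique, and $|x^*|\le2s^2/c_0$.

For a smooth shape, $D=s^{-2}-v(1+g'(0))>0$ when $s$ is small. For the sharp shape, $\psi'(x)/x\to\infty$ as $x\to0$, so the field is sharp. ∎

**Proof of Theorem 4.3.** The argument does not use the irrationality in Assumption 2.4.

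*Part 1.* We have $k\sim vs^2$. Expanding the logarithms,
$$\chi(0)\sim-\frac{qk^2}{2(1-q)},\qquad\chi'(\varepsilon)\sim\frac{pk}{1-q}.$$
As $\chi$ is affine, $\varepsilon_-\sim p_1k/2$. The function $\mu$ has the same form as $\chi$, with $(q,k)$ replaced by $(a(x_B),e^{x_B}-1)$. Here $a(x_B)\to q$ and $x_B\sim(1-\theta)s^2$. So $\varepsilon_+\sim p_1(1-\theta)s^2/2$, and symmetrically $\varepsilon_+^B\sim p_1\theta s^2/2$.

*Part 2.* Since $x^*=O(s^2)$, condition (3.1) gives $x^*=s^2(\sigma(\lambda)-\theta)(1+O(s))$, uniformly in $\lambda$. Also $\sigma(\lambda)-\theta=v(w-1)/(1-\theta+\theta w)$. Therefore
$$\kappa=\frac{vs^2w}{1-\theta+\theta w}\,(1+O(s)),\qquad a=q+O(s^2),\tag{D.1}$$
uniformly. For small $s$, both multipliers in (3.2) are positive at every belief. So $d_t$ never vanishes or changes sign.

*Part 3.* By Proposition 3.2, $w_t$ converges to $0$ or $1$. If $\varepsilon\ge\varepsilon_-$, Lemma 3.3(3) excludes the limit $1$.

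Now let $\varepsilon/\varepsilon_-\to r<1$. For $\rho\in(-1,1)$ define
$$H_\rho(w)=\int_0^wz^{\rho(1-\theta)}(1-z)^{-\rho}\,dz,\qquad\text{so that}\qquad\frac{H_\rho''(w)}{H_\rho'(w)}=\rho\,\frac{1-\theta+\theta w}{w(1-w)}.$$
By (3.2) and (D.1), the increment $\Delta$ of $w_t$ at $w\in(0,1)$ satisfies $|\Delta|\le Cs^2w(1-w)$ and
$$E_t\Delta=-(1-w)\kappa\,\frac{p\varepsilon}{1-a},\qquad E_t\Delta^2=(1-w)^2\kappa^2\,\frac{q}{1-q}\,(1+o(1)).$$
The bound on $\Delta$ shows that $H_\rho''$ changes by a factor $1+O(s^2)$ over one step. Taylor's formula, (D.1) and $p\varepsilon_-\sim qvs^2/2$ now give
$$E_t\big[H_\rho(w+\Delta)-H_\rho(w)\big]=H_\rho'(w)\,\frac{(1-w)\kappa\,p\varepsilon_-}{1-q}\,\big(\rho-r+o(1)\big),$$
uniformly in $w$.

Fix $-1<\rho_1<r<\rho_2<1$. For small $s$, $H_{\rho_1}(w_t)$ is a bounded supermartingale and $H_{\rho_2}(w_t)$ is a bounded submartingale. Hence
$$\frac{H_{\rho_2}(w_0)}{H_{\rho_2}(1)}\le\Pr(w_t\to1)\le\frac{H_{\rho_1}(w_0)}{H_{\rho_1}(1)}.$$
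As $\rho_1,\rho_2\to r$, the integrands converge in $L^1(0,1)$. So both bounds tend to $H_r(w_0)/H_r(1)$, uniformly in $w_0$. ∎

**Proof of Theorem 4.4.** Take the sharp shape with $\theta=1/2$, and fix a small $s$ as in Lemma 4.2. The field is symmetric and $\lambda^*=0$. The choice $x^*$ does not depend on $p$ or $p_1$. The functions $a,b$ depend on them only through the scale factor $\bar b=p\,p_B(l_B)$. We show that two things happen when $\bar b$ is close to $1$.

First, both theories can be overturned. Consider the limiting value $\bar b=1$. Since $b$ peaks at $x_B$, Lemma 3.1(2) gives, as $\lambda\to\infty$,
$$1-b(x^*(\lambda))=O(e^{-2\lambda}),\qquad1-a(x^*(\lambda))\to1-e^{-x_B}>0.$$
So $e^\lambda(1-b)/(1-a)<1$ at some $\lambda>0$. By continuity, this inequality persists at the same $\lambda$ for $\bar b$ close to $1$, where it says $F(\lambda)<0$. Thus $B$ can be overturned, and by symmetry so can $A$.

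Second, $\varepsilon_+>\bar\varepsilon$. Indeed, as $\bar b\to1$,
$$a(x_B)+p\bar\varepsilon\le\bar b\,e^{-x_B}+1-\bar b\to e^{-x_B}<1,$$
while $y(x_B)\to-\infty$. So $\mu(\bar\varepsilon)<0$ for $\bar b$ close to $1$.

Now choose $p_1$ so that $p_B(l_B)$ is slightly below $1$. Choose $p$ close to $1$ and outside the countable set excluded by Assumption 2.4. Then $\bar\varepsilon>0$, and the feasible part of the window is $(0,\bar\varepsilon]$ under both theories. Theorem 3.4 and Lemma D.1 give the equivalence, and Lemma 3.3(3) gives the last sentence of the theorem. ∎
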